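# A Short Proof of the Regret Bound for Multi-Fidelity Optimization with Hierarchical Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen, Kandasamy and Shakkottai (2018) introduced MFPDOO, a tree search that maximizes a function of unknown smoothness from cheap, biased evaluations. We give a short, self-contained proof of their simple regret bound. The proof sends every expanded cell to its ancestor a fixed number of levels higher and counts these ancestors. It needs no comparison of near-optimality dimensions, and it treats both of their cost models at once. We also show that the algorithm's recommendation step must refer to the deepest *expanded* level, since the bound is otherwise false.

## 1. Introduction

In multi-fidelity black-box optimization, a function $f:\mathcal X\to\mathbb R$ is observed through approximations whose price grows with their accuracy. A typical instance is hyper-parameter tuning, where a shortened training run gives a rough estimate of the final validation score. After spending a budget $\Lambda$, an algorithm recommends a point $x_\Lambda$ and suffers the *simple regret*
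$$R_\Lambda=\sup_{x\in\mathcal X}f(x)-f(x_\Lambda).$$

Sen et al. (2018) proposed two algorithms for this problem. MFDOO searches a tree of cells using smoothness parameters $(\nu,\rho)$. MFPDOO runs MFDOO over a grid of such parameters, so the true pair $(\nu_*,\rho_*)$ need not be known. Their main result, Theorem 2 of that paper, bounds the regret of MFPDOO by $\mathcal O((\Lambda/\log\Lambda)^{-1/(d+\epsilon)})$ or $\mathcal O((\Lambda/\log\Lambda)^{-1/(d+1)})$, depending on the cost model. Here $d$ is the near-optimality dimension at $(\nu_*,\rho_*)$. The difficulty is that, in general, no instance runs with the true pair.

This paper makes three **main contributions**:

(i) We prove that theorem with one counting argument and one estimate. No earlier result is invoked.

(ii) The same proof gives more. In the second cost model, it drops the hypothesis $\gamma\ge\rho_{max}$, halves the exponent of $\nu_{max}/\nu_*$ and improves the rate. In both models, a number of instances independent of $\Lambda$ suffices.

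(iii) We settle a convention on which the theorem depends. MFDOO recommends a point at the "height" of its tree, which we take to be the greatest depth of an expanded cell. If unexpanded leaves count towards the height, the theorem is false (Appendix D).

## 2. Related Work

Optimistic search over hierarchical partitions was developed by Bubeck et al. (2011) and Munos (2011), among others. The first step of our proof, that only cells with good representatives are expanded, is the argument of Munos for DOO, which Sen et al. (2018) adapted to biased evaluations.

The smoothness assumption and the parameter grid come from POO (Grill et al., 2015), and were used again by Shang et al. (2019) and Sen et al. (2019) in noisy settings. The analysis of POO compares the near-optimality dimensions of two parameter pairs by counting descendants of near-optimal cells. Our ancestor map is a form of that idea. The difference is that we apply it directly to the run of the algorithm, with one shift for all depths.

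Fiegel et al. (2020), building on Bartlett et al. (2019), prove lower bounds and obtain nearly optimal rates with a different algorithm, Kometo. Their rates already include the improvement in (ii), which we obtain for MFPDOO itself. De Montbrun and Gerchinovitz (2024) analyze a certified version of MFDOO with a known Lipschitz constant. We know of no later proof of the MFPDOO bound.

## 3. Problem Setting

We use the model of Sen et al. (2018). The function $f$ attains its maximum $f^*$ at $x^*$. A query at $x\in\mathcal X$ with fidelity $z\in[0,1]$ costs $\lambda(z)$ and returns a value $f_z(x)$ satisfying $|f_z(x)-f(x)|\le\zeta(z)$.

**Bias and Cost Functions:** Both functions are known. The cost $\lambda$ is positive and nondecreasing. The bias $\zeta$ is nonincreasing, with $\zeta(1)=0$. For $u>0$, let $\zeta^{-1}(u)$ be the least fidelity with bias at most $u$, whose existence the algorithms presuppose. Thus $\lambda(\zeta^{-1}(u))$ is nonincreasing in $u$.

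### 3.1. Hierarchical Partitions and Assumptions

The cells $\mathcal P_{h,i}$ form a tree with root $\mathcal X$, where $h$ is the depth. Each cell is partitioned by its $K\ge2$ children and has a representative $x_{h,i}\in\mathcal P_{h,i}$. We fix any pair $\nu_*>0$, $\rho_*\in(0,1)$ with the following property.

**Assumption 1** (Smoothness Decay). *For every $h\ge0$, we have $f\ge f^*-\nu_*\rho_*^h$ on the cell of depth $h$ containing $x^*$.*

The case $h=0$ shows that every point has regret at most $\nu_*$.

**Definition 1.** *A cell of depth $h$ is near-optimal if the supremum of $f$ over it is at least $f^*-2\nu_*\rho_*^h$. Let $n_h$ be the number of such cells. The near-optimality dimension is*
$$d=d(\nu_*,\rho_*)=\inf\{d'\ge0:\ \exists C\ \forall h\ge0,\ n_h\le C\rho_*^{-d'h}\}.$$

The infimum need not be attained, as Fiegel et al. (2020) point out, and we do not assume that it is. We write
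$$S_m=n_0+\dots+n_m,\qquad D(\rho)=\frac{\log K}{\log(1/\rho)}.$$
The function $D$ is increasing, and $\rho^{-D(\rho)}=K$.

## 4. Algorithms

Both algorithms are due to Sen et al. (2018). Ties are broken arbitrarily.

### 4.1. Algorithm with given $(\nu,\rho)$

**Algorithm 1: MFDOO**, with parameters $(\nu,\rho)$ and budget $B$.

1. Put $z_h=\zeta^{-1}(\nu\rho^h)$. To evaluate a cell $(h,i)$, query $x_{h,i}$ at fidelity $z_h$ and assign the index $b_{h,i}=f_{z_h}(x_{h,i})+\nu\rho^h+\zeta(z_h)$.
2. Evaluate the root.
3. While the total cost is at most $B$, *expand* a leaf of largest index by evaluating its $K$ children and adding them to the tree.
4. Let $h$ be the greatest depth of an expanded cell, or $0$ if there is none. Among the evaluated cells of depth $h$, return a representative that maximizes $f_{z_h}$.

Each query costs at least $\lambda(0)>0$, so the loop ends. The final cost exceeds $B$ and is at most $B+K\lambda(1)$.

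### 4.2. Algorithm with unknown $(\nu_*,\rho_*)$

**Algorithm 2: MFPDOO**, with parameters $(\nu_{max},\rho_{max})$ and budget $\Lambda>1$.

1. Put $D_{max}=D(\rho_{max})$, $N=\lfloor\frac12D_{max}\log(\Lambda/\log\Lambda)\rfloor$ and $B=\Lambda/N-\lambda(1)$.
2. For $i=0,\dots,N-1$, run MFDOO with budget $B$ and parameters $(\nu_{max},\rho_i)$, where $\rho_i=\rho_{max}^{N/(N-i)}$.
3. Query the $N$ outputs at fidelity $1$ and return the best.

We consider budgets for which this is defined, that is, $N\ge1$ and $B>0$.

## 5. Theoretical Results

We begin with a general bound for MFDOO. Although the algorithm runs with $(\nu,\rho)$, the bound counts only cells that are near-optimal for $(\nu_*,\rho_*)$.

**Theorem 1.** *Let $\nu\ge\nu_*$ and $\rho_*\le\rho<1$. Given an integer $m\ge0$, let $H$ be the least integer with $3\nu\rho^H\le2\nu_*\rho_*^m$. If*
$$B\ge K^{H-m+2}\,S_m\,\lambda(z_H),\tag{1}$$
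*then Algorithm 1 has regret at most $2\nu_*\rho_*^m$.*

The proof is in Appendix A. To obtain rates, we use either of the two cost models of Sen et al. (2018). Let $z_h^*=\zeta^{-1}(\nu_*\rho_*^h)$.

**Assumption 2.** *For some $\beta>0$, we have $\lambda(z_h^*)\le\beta h$ for all $h\ge1$.*

**Assumption 3.** *For some $\gamma\in(\rho_*,1)$, we have $\lambda(z_h^*)\le\gamma^{-h}$ for all $h\ge1$.*

Under Assumption 2, put $a_0=0$. Under Assumption 3, put $\beta=1$ and $a_0=\log\gamma/\log\rho_*<1$. In both cases,
$$\lambda(z_h^*)\le\beta h\,\rho_*^{-a_0h}\qquad(h\ge1).\tag{2}$$

**Corollary 1.** *Assume (2), fix $a>a_0$, and put $\eta=(a-a_0)/3$. If $\nu\ge\nu_*$ and $D(\rho_*)\le D(\rho)\le D(\rho_*)+\eta$, then for every $B>0$ the regret of Algorithm 1 is at most*
$$c\,\nu_*\left(\frac{\beta\,(\nu/\nu_*)^{D(\rho)}}{B}\right)^{\frac1{d+a}}.$$
*The constant $c$ depends only on $K,\rho_*,a_0,a$ and the sequence $(n_h)$.*

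The proof is in Appendix B. The main theorem follows once the grid contains one such $\rho$.

**Theorem 2.** *Let $\nu_{max}\ge\nu_*$ and $\rho_*\le\rho_{max}<1$. Algorithm 2 spends at most $\Lambda+NK\lambda(1)=\Lambda+\mathcal O(K\lambda(1)\log\Lambda)$. Assume (2), and let $a,\eta,c$ be as in Corollary 1. For $\Lambda\ge\Lambda_0:=e^{8/\eta}$,*
$$R_\Lambda\le c\,\nu_*\left(\frac{\nu_{max}}{\nu_*}\right)^{\frac{D_{max}}{d+a}}\left(\frac B\beta\right)^{-\frac1{d+a}}.\tag{3}$$
*For $\Lambda<\Lambda_0$, the same bound holds with $(\Lambda_0/\beta)^{1/(d+a)}$ in place of $c$. In particular, whenever the differences below are positive:*

*(i) Under Assumption 2, for every $\epsilon>0$,*
$$R_\Lambda=\mathcal O\left(\left(\frac{\nu_{max}}{\nu_*}\right)^{\frac{D_{max}}{d+\epsilon}}\left(\frac{2\Lambda}{K\beta D_{max}\log(\Lambda/\log\Lambda)}-\frac{\lambda(1)}{K\beta}\right)^{-\frac1{d+\epsilon}}\right).$$

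*(ii) Under Assumption 3,*
$$R_\Lambda=\mathcal O\left(\left(\frac{\nu_{max}}{\nu_*}\right)^{\frac{D_{max}}{d+1}}\left(\frac{2\Lambda}{KD_{max}\log(\Lambda/\log\Lambda)}-\frac{\lambda(1)}{K}\right)^{-\frac1{d+1}}\right).$$

*The implied constants do not depend on $\Lambda$, $\lambda(1)$, $\nu_{max}$ or $\rho_{max}$.*

The proof is in Appendix C.

**Comparison with the statement of Sen et al. (2018):** The cost bound and part (i) are theirs. Part (ii) implies theirs, which assumes $\gamma\ge\rho_{max}$ and has $2D_{max}$ in the exponent of $\nu_{max}/\nu_*$. Under Assumption 3, any $a\in(a_0,1)$ in (3) gives a faster rate. Corollary 1 with $(\nu,\rho)=(\nu_*,\rho_*)$ also recovers their rates for known smoothness.

**Comparison with the proof of Sen et al. (2018):** Their route, as set out in their main text, has the following stages.

1. Bound the depth reached by an instance in terms of its own dimension $d(\nu,\rho)$ and constant $C(\nu,\rho)$.
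2. Solve for that depth separately in each cost model.
3. Transfer the result to $(\nu_*,\rho_*)$ by the technique of Grill et al. (2015). This technique compares the two dimensions and the two constants, and then uses a grid spacing of order $1/\log\Lambda$ to control the error in the exponent of $\Lambda$.

Here $d(\nu,\rho)$ and $C(\nu,\rho)$ never arise. The extra exploration caused by wrong parameters is the single factor $K^{H-m}$ in (1). There is also no exponent to correct afterwards, because both cost models leave a gap $a-a_0>0$ that absorbs the grid error before we solve for the regret. For this reason, (3) holds with any number $N\ge D_{max}/\eta$ of instances.

## 6. Conclusion

The guarantee for MFPDOO rests on one fact: up to a given depth, a search with overestimated smoothness parameters stays within a fixed number of levels of the truly near-optimal cells. Our use of this fact requires deterministic evaluations. It would be interesting to find an equally short argument for the noisy setting of Sen et al. (2019).

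## A. Proof of Theorem 1

At every step, some leaf contains $x^*$, and its index is at least $f^*$ by Assumption 1 and the bias bound. Every expanded cell therefore has index at least $f^*$. So does the returned cell, since it has the largest index at its depth. As $\zeta(z_h)\le\nu\rho^h$, all these cells satisfy
$$f(x_{h,i})\ge b_{h,i}-3\nu\rho^h\ge f^*-3\nu\rho^h.\tag{4}$$
If a cell of depth $H$ is expanded, the returned cell has depth at least $H$, and (4) proves the theorem.

Suppose instead that all expanded cells have depth less than $H$. Put $s=H-m$, which is positive because $3\nu\rho^m>2\nu_*\rho_*^m$. Send each expanded cell of depth $h$ to its ancestor $s$ levels higher, or to the root if $h<s$.

The image is a near-optimal cell of depth at most $m$. This is clear for the root. Any other image has depth $h-s$ and contains $x_{h,i}$, and (4) gives
$$f^*-f(x_{h,i})\le3\nu\rho^H\rho^{-(H-h)}\le2\nu_*\rho_*^m\rho_*^{-(H-h)}=2\nu_*\rho_*^{h-s}.$$

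Each image has at most $1+K+\dots+K^s<K^{s+1}$ preimages. Hence there are fewer than $K^{s+1}S_m$ expansions, and at most $K^{s+2}S_m$ queries including the root. Each query has depth at most $H$ and so costs at most $\lambda(z_H)$. By (1), the final cost is at most $B$, which contradicts the stopping rule. ∎

## B. Proof of Corollary 1

Write $V=\nu/\nu_*$ and $D=D(\rho)$, and note that $\rho\ge\rho_*$. Fix an integer $k$ with $\rho_*^{k-1}\le2/3$, and a constant $C$ with $n_h\le C\rho_*^{-(d+\eta)h}$ for all $h$.

For any $m\ge0$, the minimality of $H$ gives
$$3\nu\rho^{H-1}>2\nu_*\rho_*^m.\tag{5}$$
We bound the three factors in (1).

- By (5), $K^{H-1}=\rho^{-(H-1)D}\le(3V/2)^D\rho_*^{-mD}\le(3V/2)^DK^m\rho_*^{-\eta m}$.
- By the choice of $C$, $S_m\le C(m+1)\rho_*^{-(d+\eta)m}$.
- By (5), $\nu\rho^H\ge\nu_*\rho_*^{m+k}$. So (2) gives $\lambda(z_H)\le\beta(m+k)\rho_*^{-a_0(m+k)}$.

Multiply these bounds. Since $(m+1)(m+k)=\mathcal O(\rho_*^{-\eta m})$, $a_0+3\eta=a$ and $D\le D(\rho_*)+\eta$, the right side of (1) is at most
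$$B_0\,\rho_*^{-(d+a)m},\qquad\text{where }B_0=A\beta V^D$$
and $A$ depends only on $K,\rho_*,a_0,a,C$.

If $B\ge B_0$, take the largest $m$ with $B_0\rho_*^{-(d+a)m}\le B$. Theorem 1 bounds the regret by
$$2\nu_*\rho_*^m\le\frac{2\nu_*}{\rho_*}\left(\frac{B_0}{B}\right)^{\frac1{d+a}}.$$
If $B<B_0$, the last expression exceeds $\nu_*$, so it again bounds the regret. The corollary follows with $c=2A^{1/(d+a)}/\rho_*$. ∎

## C. Proof of Theorem 2

The total cost is at most $N(B+K\lambda(1))+N\lambda(1)=\Lambda+NK\lambda(1)$.

The numbers $D(\rho_i)=D_{max}(N-i)/N$ are the multiples of $D_{max}/N$ in $(0,D_{max}]$, an interval that contains $D(\rho_*)$. If $N\ge D_{max}/\eta$, one of them lies in $[D(\rho_*),D(\rho_*)+\eta]$, and Corollary 1 applies to that instance. The final queries are exact, so Algorithm 2 does at least as well as that instance. As $D(\rho_i)\le D_{max}$, this proves (3).

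The inequalities $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $\log\Lambda\le\sqrt\Lambda$ give $N\ge\frac18D_{max}\log\Lambda$. Thus $N\ge D_{max}/\eta$ whenever $\Lambda\ge\Lambda_0$. For $\Lambda<\Lambda_0$, we have $R_\Lambda\le\nu_*\le\nu_*(\Lambda_0/B)^{1/(d+a)}$.

Finally, $B\ge2\Lambda/(D_{max}\log(\Lambda/\log\Lambda))-\lambda(1)$. Taking $a=\epsilon$ gives (i), and taking $a=1$ gives (ii). ∎

## D. Two Remarks on the Original Statements

The proof is complete, and does not use this appendix. Both examples below take $\mathcal X=[0,1)$ with half-open dyadic cells, midpoints as representatives, $\zeta(z)=1-z$ and $\lambda(z)=1+z$.

### D.1. The height must not count unexpanded leaves

Let $U_h=[1-2^{-h},1)$ for $h\ge1$, and let $W_h$ be the sibling of $U_h$ for $h\ge2$. Define $f$ as follows:

- $f(0)=0$, and $f=-4^{-h}$ on $[2^{-h-1},2^{-h})$ for $h\ge1$;
- $f=-4^{-h}/2$ at the midpoint of $U_h$, and $f=-4^{-h}/3$ at the midpoint of $W_h$;
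- $f=-1$ elsewhere.

Take $f_z=f-\zeta(z)$, $\nu_*=\nu_{max}=1$ and $\rho_*=\rho_{max}=1/4$. Assumption 1 holds, as do Assumption 2 with $\beta=2$ and Assumption 3 with $\gamma=1/2$. A near-optimal cell of depth $h\ge1$ is $[0,2^{-h})$, $U_h$ or $W_h$, or contains the midpoint of $U_{h-1}$ or $W_{h-1}$. So $n_h\le5$ and $d=0$.

Every instance has $\rho\le1/4$ and indices $b_{h,i}=f(x_{h,i})+\rho^h$. The cell $[0,1/2)$ has index $\rho-1/4$, and the children of each $W_h$ have smaller indices. Since $t-t^h$ is nondecreasing on $[0,1/4]$,
$$b(W_h)>b(U_h)>\rho^h-4^{-h}\ge\rho-1/4,$$
where the first inequality is omitted for $h=1$. All instances therefore expand cells in the order $\mathcal X,U_1,W_2,U_2,W_3,\dots$. After an odd number $n\ge3$ of expansions, the deepest leaves are the children of some $W_h$, and both have value $-1$.

Evaluating the root costs $1$, and an expansion at depth $h$ costs $4-2\rho^{h+1}$. The cost after $n$ expansions thus lies in $(4n-1,4n+1]$. If $\Lambda/N=4n$, then $B=4n-2$ and every instance makes exactly $n$ expansions. Such a $\Lambda$ exists for every large $n$, because $\Lambda/N$ tends to infinity and, for large $\Lambda$, jumps only downwards.

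Hence a recommendation drawn from the deepest leaves gives $R_\Lambda=1$ for arbitrarily large $\Lambda$.

### D.2. The constants in the intermediate bound

Theorem 1 of Sen et al. (2018) asserts that MFDOO has regret at most $2\nu\rho^{h'+1}$. Here $h'$ is the largest $h$ with $\sum_{l\le h}CK\lambda(z_l)\rho^{-dl}\le B$, and $C,d$ are as in Definition 1 for $(\nu,\rho)$. These constants need adjusting, because (4) has a factor $3$ where Definition 1 has a factor $2$.

To see this, take $\nu=\nu_*=1$ and $\rho=\rho_*=2/5$. Let $f(0)=0$ and $f=-\rho^h$ on $[2^{-h-1},2^{-h})$ for $h\ge0$. Let $f_z=f-\zeta(z)$ at powers of $2$, and $f_z=f+\zeta(z)$ elsewhere. Then $n_h=1$, so with $C=1$ and $d=0$ the asserted bound is at most $2\rho^{\lfloor B/4\rfloor}$.

However, $[0,2^{-h})$ has index $0$, its sibling has index $\rho^h/2$, and the sibling's children have negative indices. Two cells are expanded at each positive depth, so the search reaches only depth $B/8+\mathcal O(1)$. Every evaluated point then has regret $\Omega(\rho^{B/8})$.

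A valid form follows at once from (4). Let $\mathcal N_l(u)$ count the cells of depth $l$ on which $\sup f\ge f^*-u$. If
$$B\ge\lambda(z_0)+K\sum_{l<H}\mathcal N_l(3\nu\rho^l)\,\lambda(z_{l+1}),$$
then expansions at depths less than $H$ cannot push the cost above $B$. A cell of depth $H$ is therefore expanded, and the regret is at most $3\nu\rho^H$.
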